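# Limit Points of Distributed Riemannian Stochastic Gradient Tracking on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Wang and Lei gave first-order stationarity guarantees for gradient tracking on the Stiefel manifold with fixed step sizes and increasing sample sizes. We study how far these guarantees can be strengthened for sample sizes $N_k=\lceil k^a\rceil$ and bounded, nondegenerate noise.

For $L$-smooth local costs with analytic average and a small step size, the algorithm almost surely does not converge to a strict saddle if $a\le2$. The exponent is sharp: for every $a>2$, with at least two agents and in dimension at least two, we construct a strict saddle that is the limit with positive probability. For $C^2$ local costs, strict saddles are avoided for every $a>0$, but no stronger optimality condition can be guaranteed. Given any second-order stationary point of any $C^3$ objective, even a global maximizer, we split the objective into local costs arbitrarily $C^2$-close to it so that this point is the limit with positive probability. The splitting works for all $a>0$ under additive isotropic noise. It needs a small step size, a start near the point, at least three agents, and generic mixing parameters, which include exact averaging.

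## 1. Introduction

Networks of agents often have to learn a common orthonormal frame, as in decentralized principal component analysis. The corresponding problem is

$$
\min_{X\in\mathcal M} f(X):=\frac1N\sum_{i=1}^N f_i(X),\qquad \mathcal M=\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},
$$

where agent $i$ can only sample noisy gradients of $f_i$.

Zhao, Wang and Lei [1] solve this problem by gradient tracking with $N_k$ samples per agent at iteration $k$. For $N_k$ of order $k^a$ with $a>1$, they obtain an $O(1/k)$ bound on the best expected squared gradient norm, and they recommend this range of $a$. Such a bound does not distinguish minimizers from saddles or maximizers.

One might expect a much stronger conclusion, since noise pushes iterates away from unstable points and tracking is designed to cancel the differences between the $f_i$. We show that the cancellation is incomplete. Arbitrarily small differences between the local costs can change which stationary points attract the algorithm.

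### 1.1 Related Works

Stochastic gradient tracking was analyzed in Euclidean space in [3], and deterministic tracking on the Stiefel manifold in [2]. Avoidance of strict saddles by centralized stochastic approximation goes back to [4, 5]. It was extended to manifolds in [6] and to weaker noise and smoothness hypotheses in [7]. For deterministic Euclidean tracking with $C^2$ local costs, [8] proves avoidance under random initialization. Theorem 1(i) adapts these arguments to the algorithm of [1].

Known examples of convergence to a non-minimizer have other causes. In [9, 10], the limit attracts the mean flow from one side. In [11], SGD converges to a maximizer at which the noise vanishes. In our examples the noise is additive and isotropic, and the attraction is produced by gradient tracking itself. To the best of our knowledge, neither this effect nor the threshold $a=2$ has been reported.

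Our constructions borrow two ideas from control and physics: stabilization by oscillating coefficients [12], and transport by state-dependent diffusion [13]. The proofs also use perturbed test functions [14] and the Łojasiewicz length argument [16].

### 1.2 Contributions

(1) For $L$-smooth local costs with analytic average, nondegenerate noise and small step size, we prove that strict saddles are avoided when $a\le2$. For $C^2$ local costs, they are avoided for all $a>0$ (Theorem 1).

(2) For every $a>2$, every connected network with $N\ge2$ and every $\mathcal M$ of dimension at least two, we construct $L$-smooth local costs with polynomial average and an attracting strict saddle (Theorem 2).

(3) For $N\ge3$, generic mixing parameters and small step size, we show that every second-order stationary point of every $C^3$ objective is a possible limit for some $C^2$ local costs (Theorem 3).

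Section 2 collects the geometry, and Section 3 recalls the algorithm. Section 4 contains the results, and Section 5 concludes. One covariance calculation is deferred to the Appendix.

**Notations.** The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. A bar denotes the average over agents, and a superscript $+$ denotes the next iterate. We put $J=\mathbf 1\mathbf 1^\top/N$. Products of vectors in $\mathbb R^N$ are componentwise, and $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$. A linear recursion is *stable* if its spectral radius is less than one. Positive constants $c,C$ may change between lines.

## 2. Preliminaries

### 2.1 Riemannian Geometry

Let $m=nr-r(r+1)/2\ge1$ be the dimension of $\mathcal M$. The orthogonal projection $P_X$ onto $T_X\mathcal M$ satisfies $P_XX=0$, and $\operatorname{grad}f=P_X\nabla f$. The polar retraction satisfies

$$
\mathcal R_X(V)=(X+V)(I+V^\top V)^{-1/2}=X+V+O(|V|^2).
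$$

For tangent $V$, it equals $X$ only if $V=0$.

Fix $X^*\in\mathcal M$ and an orthonormal basis $E_1,\dots,E_m$ of $T_{X^*}\mathcal M$. The linear map $z(Y)=(\operatorname{tr}E_j^\top Y)_{j\le m}$ vanishes at $X^*$ and is a chart near $X^*$. Writing $\partial$ for the gradient in this chart, we have

$$
P_X=P_{X^*}+O(|z(X)|),\qquad z(\operatorname{grad}\phi(X))=\bigl(I+O(|z(X)|)\bigr)\partial\phi. \tag{1}
$$

### 2.2 Optimality Condition

At a stationary point $X^*$ of $f$, we choose the basis to diagonalize the Riemannian Hessian, with eigenvalues $\mu_1\le\dots\le\mu_m$. The point is a *strict saddle* if $\mu_1<0$, and *second-order stationary* otherwise.

## 3. Distributed Riemannian Stochastic Gradient Tracking

### 3.1 Assumptions

We write $W$ for the matrix applied in one iteration, which is the $t$-th power of the communication matrix of [1]. For $\alpha\in(0,1]$, put $W_\alpha=(1-\alpha)I+\alpha W$.

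**Assumption 1.** $W$ is symmetric and doubly stochastic, and $\sigma:=\|W-J\|_2<1$.

**Assumption 2.** Each $f_i$ is $L$-smooth on $\mathbb R^{n\times r}$.

**Assumption 3.** The gradient samples are tangent, unbiased, bounded in norm by $A$, and independent given the query points.

**Assumption 4.** The covariance of each sample, restricted to the tangent space, is at least $\sigma_0^2I$ for some $\sigma_0>0$.

The first three assumptions are the setting of [1]. The fourth is a standard excitation condition. Our examples use the *additive oracle*

$$
\operatorname{grad}f_i(X)+P_X\zeta,\qquad \zeta\ \text{uniform on }[-1,1]^{n\times r}. \tag{2}
$$

It satisfies Assumptions 3 and 4, and its noise covariance is $P_X/3$ for every agent. Polynomial costs are tacitly cut off outside a neighborhood of $\mathcal M$.

### 3.2 Algorithm

The counter starts at an integer $k_0\ge1$, and $N_k=\lceil k^a\rceil$ with $a>0$. Up to a shift of index, $k_0=1$ gives the polynomial schedule of [1]. Let $F_{i,k}$ be the average of $N_k$ samples at $X_{i,k}$. With step size $\beta>0$ and $Y_{k_0}=F_{k_0}$, the algorithm is

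$$
X_{i,k+1}=\mathcal R_{X_{i,k}}\Bigl(P_{X_{i,k}}\Bigl[\alpha\sum_jW_{ij}X_{j,k}-\beta Y_{i,k}\Bigr]\Bigr),\qquad Y_{k+1}=WY_k+F_{k+1}-F_k .
$$

The variable $D_k=Y_k-F_k$ has average zero and satisfies

$$
D_{k+1}=WD_k-(I-W)F_k,\qquad D_{k_0}=0. \tag{3}
$$

The *state* $p_k=(X_k,D_k)$ is determined by the history $\mathcal F_k$ before the samples of iteration $k$. We put

$$
\xi_{i,k}=F_{i,k}-\operatorname{grad}f_i(X_{i,k}),\qquad s_k=N_k^{-1/2}.
$$

Each stationary point $X^*$ gives a noiseless fixed point $p^*$, with $X_i=X^*$ and $D_i=-\operatorname{grad}f_i(X^*)$.

## 4. Main Results

### 4.1 Technical Lemmas

**Lemma 1.** Suppose all agents are near $X^*$, and put $z_i=z(X_i)$ and $u_i=z_i-\bar z$. Then

$$
z^+=W_\alpha z-\beta z(Y)+O\bigl((|z|+\beta|Y|)(|u|+\beta|Y|)\bigr).
$$

*Proof.* Since $P_{X_i}X_i=0$, the argument of the retraction is $P_{X_i}[\alpha(WX-X)_i-\beta Y_i]$. The bracket has norm $O(|u|+\beta|Y|)$. Expand the retraction, apply $z$, and use (1). ∎

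Each coordinate therefore follows, approximately, the Euclidean recursion

$$
x^+=W_\alpha x-d-F,\qquad d^+=Wd-(I-W)F,\qquad x\in\mathbb R^N,\ d\in\mathbf 1^\perp, \tag{4}
$$

where $\beta$ has been absorbed into $d$ and $F$. For $F=0$, it preserves $\bar x$ and is triangular and stable in $(x-\bar x\mathbf 1,d)$. For $F=\mu x$ with small $\mu>0$, it multiplies $\bar x$ by $1-\mu$ and is stable in all variables.

**Lemma 2.** Let Assumptions 1–4 hold.

(a) Given $\mathcal F_k$, we have $\mathbb E|\xi_k|^2\le Cs_k^2$ and $\mathbb P(|\xi_k|>\lambda s_k)\le Ce^{-c\lambda^2}$ for all $\lambda>0$.

(b) For every $b\in\mathbb R^{Nm}$ there is $\pi_b>0$ such that $\mathbb P(|z(\xi_k)/s_k-b|\le1\mid\mathcal F_k)\ge\pi_b$ whenever $k$ is large and the agents are near $X^*$.

(c) Almost surely, if all agents converge to one point $X^*$, then $X^*$ is stationary and $p_k\to p^*$.

*Proof.* Part (a) follows from independence and Hoeffding's inequality. Part (b) is the central limit theorem. It is uniform here because the summands are bounded and their covariances lie in a compact set of positive definite matrices.

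For (c), part (a) gives $\xi_k\to0$ almost surely. Then (3) gives $D_{i,k}\to\operatorname{grad}f(X^*)-\operatorname{grad}f_i(X^*)$. Passing to the limit in the update yields $\mathcal R_{X^*}(-\beta\operatorname{grad}f(X^*))=X^*$. ∎

**Lemma 3.** Let $\mathcal E$ be a bounded measurable function on a set $\mathcal U$ of states. Suppose that, for some $\kappa>0$,

$$
\mathcal E(p_{k+1})\ge(1+\kappa)\mathcal E(p_k)-C|\xi_k| \tag{5}
$$

whenever $p_k,p_{k+1}\in\mathcal U$ and $\mathcal E(p_k)>0$. Suppose also that for every $M_0$ there is $\pi>0$ such that, almost surely on the event that $p_k$ eventually stays in $\mathcal U$,

$$
\mathbb P\bigl(p_{k+1}\notin\mathcal U\ \text{or}\ \mathcal E(p_{k+1})\ge M_0s_k\mid\mathcal F_k\bigr)\ge\pi\quad\text{for infinitely many }k. \tag{6}
$$

Then that event has probability zero.

*Proof.* Given $\mathcal F_{k+1}$, the sum $C\sum_{j\ge1}(1+\kappa)^{-j}|\xi_{k+j}|$ has mean $O(s_k)$. For large $M_0$, it is at most $M_0s_k/2$ with probability at least $1/2$. If also $\mathcal E(p_{k+1})\ge M_0s_k$, then (5) makes $\mathcal E$ grow geometrically until the state leaves $\mathcal U$.

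Let $\mathcal A=\{p_k\in\mathcal U\text{ for all }k\ge k_1\}$. On $\mathcal A$ we thus have $\mathbb P(\mathcal A\mid\mathcal F_k)\le1-\pi/2$ infinitely often. Lévy's zero–one law gives $\mathbb P(\mathcal A)=0$ for every $k_1$. ∎

### 4.2 Preliminary Results

The next lemma describes the drift caused by differences between the local curvatures. Let $h\in\mathbf 1^\perp$ be small. Consider the stable linear recursion for $u,v\in\mathbf 1^\perp$ given by

$$
\tilde F=\xi+hu,\qquad \delta=-\overline{\tilde F},\qquad u^+=W_\alpha u-v-(I-J)\tilde F,\qquad v^+=Wv-(I-W)\tilde F+h\delta. \tag{7}
$$

The inputs $\xi$ are centered and i.i.d. in time, with covariance $NI$. On $\mathbf 1^\perp$, define

$$
S=\alpha^{-1}(I-W)^{-2},\qquad w=S\bigl(v-(I-W)u\bigr),\qquad Q=(w+u)\delta+\tfrac12Sh\,\delta^2-\tfrac12u^2 .
$$

Let $b(h)\in\mathbb R^N$ be the stationary mean of $Q$. It is analytic near $h=0$, and so is the one-form

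$$
\omega=(1-\langle h,Sh\rangle)\,\langle b(h),dh\rangle .
$$

**Lemma 4.** For every $N\ge3$ there is a polynomial $\Pi_N(\alpha,W)$, with $\Pi_N(1,J)\neq0$, that has the following property. If $\Pi_N(\alpha,W)\ne0$, then some smooth $2\pi$-periodic loop $h_0:\mathbb R\to\mathbf 1^\perp$ with mean zero satisfies

$$
\oint_{\varepsilon h_0}\omega\le-c\varepsilon^5\qquad\text{for all small }\varepsilon>0.
$$

The proof is in the Appendix. By continuity, the condition $\Pi_N\ne0$ holds for $\alpha=1$ on every connected network once the number $t$ of consensus steps is large enough.

### 4.3 Main Results

We first show what can be added to the guarantee of [1].

**Theorem 1.** Let Assumptions 1–4 hold, together with one of the following conditions.

(i) Every $f_i$ is $C^2$, and $a,\beta>0$ are arbitrary.

(ii) The average $f$ is real analytic on $\mathcal M$, $0<a\le2$, and $\beta\le\beta_0$, where $\beta_0>0$ depends only on $L,A,n,r,\alpha,W$.

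Then, almost surely, if the agents converge to a common point, that point is second-order stationary.

*Proof.* Let $X^*$ be a strict saddle. We show that, almost surely, the state does not eventually stay in a small neighborhood $\mathcal U$ of $p^*$. Countably many such neighborhoods cover the fixed points of all strict saddles, so Lemma 2(c) then gives the theorem.

*Case (i).* The update $p^+=T(p,\xi)$ is $C^1$. Write its linearization at $(p^*,0)$ as $\mathsf Ap+\mathsf B\xi$, for $\xi$ tangent at $X^*$. Since $Y=0$ at the fixed point, the tangent coordinates satisfy (4) with $F=\beta(Hz+\xi)$. Here $H$ is block diagonal with blocks $\operatorname{Hess}f_i(X^*)$. The transfer function from $\xi$ to $z$ is $-\beta\mathsf M(\lambda)^{-1}$, where

$$
\mathsf M(\lambda)=\frac{(\lambda-W)(\lambda-W_\alpha)}{\lambda-1}\otimes I_m+\beta H .
$$

This matrix is symmetric for real $\lambda>1$ and positive definite for large $\lambda$. Its quadratic form at $\mathbf 1\otimes e_1$ is $N(\lambda-1+\beta\mu_1)$, which is negative near $\lambda=1$. Hence the transfer function has a pole at some $\lambda>1$. It follows that some vector $\mathsf Bb$ has a nonzero component in the unstable subspace of $\mathsf A$.

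Write $p-p^*=(p^u,p^{cs})$ in the unstable and center-stable subspaces. By the center-stable manifold theorem [15, Theorem 5.1], $T(\cdot,0)$ has a locally invariant graph $p^u=\chi(p^{cs})$ through $p^*$. The Lipschitz constant of $\chi$ is arbitrarily small on a small enough neighborhood.

Put $\mathcal E(p)=|p^u-\chi(p^{cs})|$ in an adapted norm. Comparing $p$ with the point of the graph that has the same $p^{cs}$ gives $\mathcal E(T(p,0))\ge(1+\kappa)\mathcal E(p)$. This implies (5).

For large $M'$ and $k$, the inputs $\pm M's_kb$ produce values of $p^u-\chi(p^{cs})$ that differ by at least $cM's_k$. For one of the signs, every input within $s_k$ of it therefore gives $\mathcal E(p_{k+1})\ge(cM'/2-C)s_k$. Lemma 2(b) yields (6), and Lemma 3 applies.

*Case (ii).* The update need not be differentiable now. We proceed in three steps.

*Step 1: tracking estimates.* Let $Z\in\mathcal M$ have coordinates $\bar z$, and put

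$$
g=\partial f(\bar z),\quad \delta=\bar z^+-\bar z,\quad \gamma_i=\operatorname{grad}(f_i-f),\quad v=D+\gamma(Z),\quad \tilde F_i=F_i-\operatorname{grad}f_i(Z).
$$

Then $|\tilde F-\xi|\le C|u|$ and $Y_i=v_i+\operatorname{grad}f(Z)+\tilde F_i$. By (3),

$$
v^+=Wv-(I-W)\tilde F+\gamma(Z^+)-\gamma(Z).
$$

Set $V=|u|+2\beta|v|/(1-\sigma)$. Since $\gamma$ is Lipschitz, Lemma 1 gives, for small $\beta$,

$$
\begin{aligned}
\delta&=-\beta g-\beta z(\bar\xi)+O(\beta V+\beta^2|\xi|^2)+o(|g|+|\xi|),\\
V^+&\le(1-c)V+C\beta^2|g|+C\beta|\xi| .
\end{aligned} \tag{8}
$$

The constants in (8) depend only on $L,A,n,r,\alpha,W$. The coefficient in $o(\cdot)$ can be made arbitrarily small by shrinking $\mathcal U$ after $\beta$ is fixed. Primed constants below may also depend on $\beta$, $f$ and $X^*$.

*Step 2: the gradient returns to the noise level.* Put $R=|g|+V$ and $\mathcal L=f(Z)-f(X^*)+V^2$. From (8) and Young's inequality,

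$$
\mathcal L^+-\mathcal L\le-2c'R^2+C'|\xi|^2 .
$$

The Łojasiewicz inequality states that $|f(Z)-f(X^*)|^\vartheta\le C'|g|$ near $X^*$, for some $\vartheta\in[1/2,1)$; see [16]. Hence $|\mathcal L|^\vartheta\le C'R$.

Let $\varphi(y)=\operatorname{sign}(y)|y|^{1-\vartheta}$. Its increments satisfy $|\varphi(y+\Delta)-\varphi(y)|\asymp|\Delta|(|y|+|\Delta|)^{-\vartheta}$. Treating the cases $C'|\xi|^2\le c'R^2$ and $C'|\xi|^2>c'R^2$ separately, we obtain for $R>0$

$$
\varphi(\mathcal L^+)-\varphi(\mathcal L)\le\frac{R^2}{(|\mathcal L|+R^2)^\vartheta}\Bigl(-c''+C''\frac{|\xi|^2}{R^2}\Bigr).
$$

The prefactor is at least a constant multiple of $R$. So there is $M$ such that, whenever $p_k\in\mathcal U$ and $R_k>Ms_k$, the quantity $\varphi(\mathcal L)$ decreases in conditional mean by at least a constant multiple of $s_k$.

Now $\varphi(\mathcal L)$ is bounded, while $\sum_ks_k=\infty$ because $a\le2$. By optional stopping, almost every trajectory that stays in $\mathcal U$ has $R_k\le Ms_k$ infinitely often.

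*Step 3: escape.* Let $\mu_*=\min_{\mu_j<0}|\mu_j|$, and define

$$
\mathcal E=\sum_{\mu_j<0}\frac{|g_j|}{|\mu_j|}-\sum_{\mu_j>0}\frac{|g_j|}{\mu_j}-\sum_{\mu_j=0}\frac{|g_j|}{\mu_*}-C_1\beta V .
$$

We have $g_j^+=g_j+\mu_j\delta_j+o(|\delta|)+O(|\delta|^2)$, and we may assume $\beta\mu_m\le1$. Choose $C_1$, independently of $\beta$, so that the contraction of $V$ absorbs the term $O(\beta V)$ in (8). Then

$$
\mathcal E^+-\mathcal E\ge\beta\sum_{\mu_j\ne0}|g_j|-(C\beta^3+o(1))|g|-C'|\xi| .
$$

If $\mathcal E>0$, then $\sum_{\mu_j=0}|g_j|\le\sum_{\mu_j<0}|g_j|$. Thus (5) holds with $\kappa=\beta\mu_*/2$.

Finally, suppose that $R_k\le Ms_k$ and that $z(\xi_k)$ is within $s_k$ of $M's_k\,\mathbf 1\otimes e_1$. For large $k$, (8) gives

$$
\mathcal E^+\ge(\beta-C\beta^2-o(1))M's_k-C'(M+1)s_k .
$$

Since $M'$ is arbitrary, Step 2 and Lemma 2(b) yield (6). Lemma 3 completes the proof. ∎

The next theorem shows that the exponent in Theorem 1(ii) is sharp, and that $C^2$ cannot be replaced by $L$-smoothness in Theorem 1(i).

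**Theorem 2.** Let $m\ge2$, $N\ge2$ and $a>2$. Fix any $W$ satisfying Assumption 1, any $\alpha\in(0,1]$ and any $\beta,\epsilon>0$. There are a polynomial $f$ with an isolated strict saddle $X^*$, and local costs with average $f$ and $\|f_i-f\|_{C^{1,1}}\le\epsilon$, with the following property under the oracle (2).

From every point of a fixed open set of initial configurations, which contains consensus configurations, all agents converge to $X^*$ with positive probability. This holds for every $k_0$, and the probability tends to one as $k_0\to\infty$.

*Proof.* *Step 1: the costs.* Choose an integer $P\ge4$ with $\gamma:=(P-1)/(P-2)<a/2$. Write $z=(x,y,z')\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$, and set

$$
f=\frac{x^P}{P}+\frac\mu2\bigl(|z'|^2-y^2\bigr),
$$

where $\mu>0$ will be small.

Take $e\in\mathbf 1^\perp$ with $We=\rho e$ and $\langle e,e\rangle=1$. In the mode $e$, the transfer function of (4) from $F$ to $x$ is $-K$, where

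$$
K(\lambda)=\frac{\lambda-1}{(\lambda-\rho)(\lambda-1+\alpha-\alpha\rho)} .
$$

Since $K(-1)<0$, there is a rational multiple $\nu\in(0,\pi)$ of $\pi$ with $\operatorname{Re}K(\mathrm e^{\mathrm i\nu})<0$.

For $x>0$, put $\ell(x)=\beta x^{P-1}$ and choose $\theta$ with $\theta'=-\nu/\ell$. Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi(y)=y^2/2$ on $[-1,1]$. Define

$$
f_i=f+\frac{\varepsilon e_i}{\beta}\,\ell(x)^2\cos\theta(x)\,\chi\bigl(y/\ell(x)\bigr)\quad(x>0),\qquad f_i=f\quad(x\le0).
$$

The added function has locally bounded second derivatives up to $x=0$, and its gradient is $O(\ell(x))$. After a cutoff away from $\mathcal M$, its $C^{1,1}$ norm is $O(\varepsilon)$. The average of the $f_i$ is $f$.

*Step 2: rescaling.* Consider a block of iterations that starts at a small $\bar x>0$. Divide $x_i-\bar x$, $y_i$, $z_i'$, $\beta D_i$ and $\beta\xi_i$ by $\ell(\bar x)$, keeping this $\bar x$ fixed during the block. Put $\theta_0=\theta(\bar x)$.

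On bounded sets of rescaled variables, the errors in Lemma 1 and (1) are $o(\ell(\bar x))$ as $\bar x\to0$. Also $\ell'(\bar x)\to0$. Hence the rescaled noiseless update differs by a uniform $o(1)$ from (4), applied in each coordinate with the gradients of

$$
x+\frac{\beta\mu}2(|z'|^2-y^2)+\varepsilon e_i\cos(\theta_0-\nu x)\chi(y).
$$

In this limiting system, the component of $D$ normal at $X^*$ is simply multiplied by $W$. The system has the solution $x_i=-k$ with all other variables zero.

*Step 3: transversal stability.* Linearize along this solution. The coordinates decouple. The disagreement variables of $x$, the normal part of $D$, and the $z'$ variables are stable for small $\mu>0$. The $y$ variables satisfy (4) with

$$
F=\bigl(\varepsilon e\cos\theta_k-\beta\mu\mathbf 1\bigr)y,\qquad \theta_k=\theta_0+k\nu .
$$

Let $n_0$ be a period of these coefficients. At $\varepsilon=\mu=0$, the propagator over one period has the simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc.

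For $\mu=0$ and small $\varepsilon$, the solution belonging to the leading eigenvalue is, over one period,

$$
y_k=\mathbf 1-\varepsilon e\operatorname{Re}\bigl[K(\mathrm e^{\mathrm i\nu})\mathrm e^{\mathrm i\theta_k}\bigr]+O(\varepsilon^2).
$$

Summing $\bar y_{k+1}-\bar y_k=-\varepsilon\cos\theta_k\langle e,y_k\rangle$ shows that this eigenvalue equals

$$
1+\tfrac12n_0\varepsilon^2\operatorname{Re}K(\mathrm e^{\mathrm i\nu})+O(\varepsilon^3),
$$

uniformly in $\theta_0$. Fix a small $\varepsilon$ and then a much smaller $\mu$. All multipliers now lie in the open unit disc, for every $\theta_0$.

Let $q$ collect all rescaled state variables except the mean of $x$. By compactness in $\theta_0$, there is $n_1$ such that the linear propagator of $q$ over $n_1$ steps has norm at most $1/4$.

*Step 4: induction over blocks.* Choose $\eta>0$ so small that, for $|q|\le\eta$, the $O(\eta^2)$ nonlinear terms contribute at most $\eta/4$ over one block. If $\bar x$ and the rescaled noise are small enough, the remaining errors also contribute at most $\eta/4$. Changing the scale for the next block costs a factor at most $4/3$.

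Thus $|q|\le\eta$ holds again at the start of the next block. Meanwhile, $\bar x$ has decreased by an amount between $n_1\ell(\bar x)/2$ and $2n_1\ell(\bar x)$.

Start with $|q|<\eta$ and with $\bar x$ in a small interval $(x_0,2x_0)$. As long as the induction continues,

$$
\bar x_k\asymp(k-k_0+1)^{-1/(P-2)},\qquad \ell(\bar x_k)\asymp(k-k_0+1)^{-\gamma}.
$$

So it continues forever, and all agents converge to $X^*$, if the sample means of $\zeta$ at each iteration $k$ have norm at most $c(k-k_0+1)^{-\gamma}$.

These events are independent, and each has positive probability. Their failure probabilities are at most $C\exp(-ck^{a-2\gamma})$, which is summable. Both probability claims follow. ∎

**Remark 1.** For $\epsilon\le1$, the constants $L$ and $A$ of this example are bounded independently of $\beta$. No step-size restriction in terms of these constants can therefore exclude it. The same proof covers exponentially increasing sample sizes and the exact-gradient method of [2]. If every agent is given $f$ itself, Theorem 1(i) shows that the saddle is avoided.

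In Theorem 2, the deterministic motion of the iterates drives the oscillation. In the next theorem the noise drives it, and the limit can be a point that repels the gradient flow in every direction.

**Theorem 3.** Let $N\ge3$, let Assumption 1 hold, and suppose $\Pi_N(\alpha,W)\ne0$. There is $c_0=c_0(\alpha,W)>0$ such that the following holds. Let $f$ be an $L$-smooth $C^3$ function, let $X^*$ be any second-order stationary point of $f$, and suppose $\beta\mu_m\le c_0$.

For every $\epsilon>0$ there are $C^2$ local costs with average $f$ and $\|f_i-f\|_{C^2}\le\epsilon$ with this property. Under the oracle (2), for every $a>0$ and every $k_0$, all agents converge to $X^*$ with positive probability from every initial configuration in a neighborhood of $(X^*,\dots,X^*)$.

The costs do not depend on $a$ or $k_0$. The neighborhood may depend on them, and it can be chosen so that the probability tends to one as $k_0\to\infty$.

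*Proof.* *Step 1: the costs.* Take $h_0$ from Lemma 4 and a periodic $\Theta:\mathbb R\to\mathbf 1^\perp$ with $\Theta''=h_0$. For small $x>0$, put

$$
\lambda(x)=\log(1/x),\qquad \theta(x)=-\lambda(x)^9,\qquad \psi(x)=\frac{\Theta(\theta(x))}{\lambda(x)\,\theta'(x)^2}.
$$

Extend $\psi$ evenly, with $\psi(0)=0$, and write $h=\psi''$. Since $\theta'=9\lambda^8/x$, differentiation gives

$$
h=\lambda^{-1}h_0(\theta)+O(\lambda^{-8}),\qquad h'=\lambda^{-1}h_0'(\theta)\theta'+O(1/x),\qquad h''=O(\lambda^{16}/x^2). \tag{9}
$$

Thus $\psi$ is $C^2$, and it vanishes at zero together with its first two derivatives. A cutoff close to zero makes its $C^2$ norm as small as desired. Define

$$
f_i=f+\beta^{-1}\sum_{j:\,\mu_j=0}\psi_i(z_j).
$$

Let $U$ be a primitive of $x\mapsto\omega_{h(x)}(h'(x))$ for small $x>0$. One period of $\theta$ occupies an interval of length comparable to $x\lambda^{-8}$. By (9) and Lemma 4, the change of $U$ over that interval is

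$$
\oint_{h_0/\lambda}\omega+O(\lambda^{-8})\le-c\lambda^{-5},
$$

and the oscillation of $U$ within it is bounded. Summing over periods gives

$$
U(x_2)-U(x_1)\le C-c\lambda(x_2)^3\log(x_2/x_1)\qquad\text{for small }0<x_1\le x_2. \tag{10}
$$

We shall see that the slope of $U$ governs the drift, so (10) describes a drift toward zero.

*Step 2: reduction to one coordinate.* For the rest of the proof, rescale $s_k$ by a constant so that $s_k^2=\beta^2/(3NN_k)$. Put

$$
\lambda_k=\log(1/s_k),\qquad \varrho_k=\lambda_k^{20}s_k .
$$

We omit the index $k$ when possible. Suppose that the state is within $s_{k_1}$ of $p^*$ at some large time $k_1$. Let $\Omega_k$ be the event that, at all times $l\in[k_1,k)$, the sample means of $\zeta$ have norm at most $\lambda_ls_l$, and $|\bar z_{j,l}|\le4\varrho_l$ for each $j$ with $\mu_j=0$.

Fix such a $j$. Write $x=\bar z_j$, and let $u\in\mathbf 1^\perp$ be the agents' deviations from $x$ in this coordinate. Put $v=\beta z_j(D)+\psi'(x)$ and $\delta=x^+-x$. Let $\xi_i$ now denote $\beta$ times the $j$-th coordinate of agent $i$'s sample mean of $\zeta$. The vector $\xi$ has covariance $Ns^2I$.

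When $|z|$ and $|Y|$ are $O(\varrho)$, we have $\partial_jf=O(\varrho^2)$. Lemma 1, (1) and (3) then give, up to errors $O(\varrho^2)$,

$$
\begin{aligned}
&\tilde F_i=\xi_i+\psi_i'(x+u_i)-\psi_i'(x),\qquad \delta=-\overline{\tilde F},\\
&u^+=W_\alpha u-v-(I-J)\tilde F,\qquad v^+=Wv-(I-W)\tilde F+\psi'(x+\delta)-\psi'(x).
\end{aligned} \tag{11}
$$

Call the following variables *fast*: the pairs $(u,v)$ for $\mu_j=0$, the coordinates of $X$ and $D$ for $\mu_j>0$, and the normal part of $D$. For small $c_0$, they obey a fixed stable linear recursion. Its forcing is $O(\lambda s+\varrho^2)$ plus an $o(1)$ multiple of their norm, because $\psi''(x)\to0$ as $x\to0$.

Since $\varrho^2=o(\lambda s)$ and $s_{k+1}/s_k\to1$, induction shows that the fast variables are $O(\lambda s)$ on $\Omega_k$. This also supplies the bounds on $|z|$ and $|Y|$ used in (11).

*Step 3: the drift.* Suppose $\varrho\le|x|\le4\varrho$ and the current noise obeys its bound. Then $\lambda(|x|)\asymp\lambda$. Put $\mathfrak e=\lambda^{19}s^3/x^2+\varrho^2$, and note that

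$$
\mathfrak e=o(s^2/|x|). \tag{12}
$$

Define $w$ and $Q$ as in Section 4.2, with $h=h(x)$. By (9) and (11),

$$
\begin{aligned}
\delta&=-\bar\xi-\langle h,u\rangle-\tfrac12\langle h',u^2\rangle+O(\mathfrak e),\\
w^+-w&=u+Sh\,\delta+\tfrac12Sh'\delta^2+O(\mathfrak e).
\end{aligned}
$$

Let $\Phi$ be the odd function with $\Phi'=1-\langle h,Sh\rangle$. Near zero, $\Phi'\in[1/2,1]$. Up to $O(\mathfrak e)$, the increment of $\Phi(x)+\langle h(x),w\rangle$ is

$$
\Phi'\delta-\langle h',Sh\rangle\delta^2+\langle h,w^+-w\rangle+\langle h',w^+\rangle\delta=-\bar\xi+\langle h',Q\rangle+O(\mathfrak e). \tag{13}
$$

Next we replace $Q$ by its stationary mean. Write (7) as $q^+=\mathsf A(h)q+\mathsf B(h)\xi$ with $q=(u,v)$. Along (7), $Q=Q(h;q,\xi)$ is quadratic in $(q,\xi)$. The function

$$
R(h;q)=\sum_{l\ge0}Q(h;\mathsf A(h)^lq,0)
$$

is quadratic in $q$ and smooth in $h$. Along (7), the conditional mean of $Q+R(h;q^+)-R(h;q)$ does not depend on $q$. Taking a stationary expectation identifies it as $s^2b(h)$.

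Define

$$
\Psi=\Phi(x)+\langle h,w\rangle+\langle h',R(h;q)\rangle\,\mathbf 1_{\{|x|\ge\varrho/2\}} .
$$

On $\Omega_k$, for any value of $x$, we have $\Psi=\Phi(x)+O(\lambda s)$. For $\varrho\le|x|\le4\varrho$, the recursions (11) and (7) differ by $O(\lambda^{10}s^2/|x|+\varrho^2)$. Replacing one by the other, and freezing $h$ and $h'$ in the last term of $\Psi$, costs $O(\mathfrak e)$. Hence (13) gives

$$
\Psi^+-\Psi=-\bar\xi+O(\lambda^{10}s^2/|x|),\qquad \mathbb E[\Psi^+-\Psi\mid\mathcal F_k]=s^2\langle h',b(h)\rangle+O(\mathfrak e). \tag{14}
$$

Here and below, expectations are restricted to the event that the current noise obeys its bound. This changes the noise moments by $O(e^{-c\lambda^2})$, which is smaller than every power of $s$.

*Step 4: confinement.* Define an even function $\mathcal V$ near zero by

$$
\mathcal V(\Phi(x))=\int_0^{|x|}e^{-2U(y)}\,\Phi'(y)\,\frac{dy}{y}.
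$$

By (10), the integral converges. Using (10) for the upper bound and the last period of $\theta$ for the lower bound, we get

$$
c\lambda(x)^{-8}e^{-2U(x)}\le\mathcal V(\Phi(x))\le Ce^{-2U(x)}\qquad(x>0). \tag{15}
$$

At $\Phi(x)$ with $x>0$, the derivatives satisfy

$$
\mathcal V'=\frac{e^{-2U}}x,\qquad \frac{\mathcal V''}{\mathcal V'}=-2\langle h',b(h)\rangle-\frac1{x\Phi'},\qquad \frac{\mathcal V'''}{\mathcal V'}=O(\lambda^{16}/x^2).
$$

Apply Taylor's formula and (14). The terms containing $\langle h',b(h)\rangle$ cancel. The remainder, and the error from $\Psi-\Phi(x)=O(\lambda s)$, are both $O(\mathfrak e\mathcal V')$. By (12) and (15),

$$
\mathbb E[\mathcal V(\Psi^+)\mid\mathcal F_k]\le\mathcal V(\Psi)-c\,\frac{s^2}{x}\mathcal V'(\Psi)\le(1-c\lambda^{-40})\mathcal V(\Psi)
$$

for $\varrho\le x\le4\varrho$. The final bound also holds for negative $x$, because $h$ is even. If $|x|\le\varrho$, then $\mathcal V(\Psi^+)\le B_k:=\mathcal V(\Phi(2\varrho_k))$.

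Therefore $M_k=\mathbb E[\mathcal V(\Psi_k);\Omega_k]$ satisfies

$$
M_{k+1}\le(1-c\lambda_k^{-40})M_k+B_k,\qquad M_{k_1}\le B_{k_1}.
$$

By (15), $B_k/B_{k+1}=1+O(\lambda_k^8k^{-\min\{a,1\}})$. Induction now gives $M_k\le C\lambda_k^{40}B_k$. Markov's inequality, (10) and (15) yield

$$
\mathbb P(\Omega_k,\ |x_k|>4\varrho_k)\le\frac{M_k}{\mathcal V(\Phi(3\varrho_k))}\le C\lambda_k^{48}e^{-c\lambda_k^3}.
$$

Since $\lambda_k\asymp\log k$, these probabilities are summable, as are the probabilities $Ce^{-c\lambda_k^2}$ of excessive noise. Sum over $k\ge k_1$ and over the coordinates $j$. With probability tending to one as $k_1\to\infty$, every $\Omega_k$ occurs, and then $|X_{i,k}-X^*|=O(\varrho_k)\to0$.

For large $k_0$, take $k_1=k_0$. For any other $k_0$, fix a large $k_1$. If the initial state is close enough to $p^*$ and the noise before $k_1$ is small enough, continuity places $p_{k_1}$ within $s_{k_1}$ of $p^*$. That noise event has positive probability. ∎

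**Remark 2.** Take $f(X)=-|X-X^*|^4$. Its unique global maximizer $X^*$ has zero Hessian, so Theorem 3 applies for every $\beta>0$. Three agents with exact averaging can thus converge to the worst feasible point.

The centralized method that pools the same samples behaves differently. Near $X^*$, it satisfies $\mathbb E[|z^+|^2-|z|^2\mid\mathcal F_k]\ge c/N_k$ for large $k$. For $a\le1$, it therefore almost surely does not converge to $X^*$. This range includes the linear schedule used in the experiments of [1].

**Remark 3.** Table 1 summarizes the results, under the hypotheses of the corresponding theorems. For an analytic objective and a small step size, the range $1<a\le2$ retains the $O(1/k)$ bound of [1] and also excludes strict saddles.

*Table 1. Limits under nondegenerate noise.*

| Local costs | Exponent | Conclusion | Theorem |
|---|---|---|---|
| $L$-smooth, analytic average | $a\le2$ | Strict saddles are avoided | 1(ii) |
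| $L$-smooth, polynomial average | $a>2$ | A strict saddle can be the limit | 2 |
| $C^2$ | all $a>0$ | Strict saddles are avoided | 1(i) |
| $C^2$, prescribed $C^3$ average | all $a>0$ | Any second-order stationary point can be the limit | 3 |

## 5. Conclusion

With nondegenerate noise, the limits of the algorithm of [1] are second-order stationary in two settings: $C^2$ local costs, or an analytic average with a small step size and $a\le2$. The exponent $2$ cannot be raised. For at least three agents and generic mixing parameters, no further property of the objective at the limit point can be guaranteed over $C^2$ local costs.

The examples are local and use oscillating local Hessians. Whether a strict local maximizer can attract the algorithm under Assumption 4 when the local Hessians are Lipschitz is left open, as is Theorem 3 for two agents.

## Appendix. Proof of Lemma 4

In this appendix, $p_j=N^{-1}\sum_ih_i^j$, so $p_1=0$. We first take $(\alpha,W)=(1,J)$ and show that the part of $\omega$ of degree five, counting $dh$ as degree one, is

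$$
\bigl(N-\tfrac52\bigr)\,p_2\,dp_3+\text{an exact form}. \tag{A.1}
$$

**The stationary solution.** Here $S=I$ and $w+u=v$, so $b=\mathbb E[v\delta+\frac12h\delta^2-\frac12u^2]$. Let $\tau$ be the unit delay, and define the filters

$$
K=\tau-\tau^2,\qquad e=\tau^2-K^2=2\tau^3-\tau^4,\qquad r_i=(1+h_iK)^{-1},\qquad a_i=K+h_ier_i .
$$

Solving (7) gives

$$
u_i=-Kr_i\xi_i-a_i\delta,\qquad v_i=-\tau r_i\xi_i+\tau h_i(1+a_i)\delta-\tau\delta,\qquad \delta=-\Lambda\langle r,\xi\rangle,
$$

where

$$
\Lambda=(1-e\langle h^2,r\rangle)^{-1}=1+ep_2-eKp_3+O(|h|^4).
$$

For power series $A,B$ in $\tau$, write $(A,B)=\sum_lA_lB_l$ and $[A,B]=\mathbb E[(A\delta)(B\delta)]$. Since $\xi$ has covariance $NI$,

$$
\mathbb E[(A\xi_i)(B\delta)]=-(A,B\Lambda r_i),\qquad [A,B]=\frac1N\sum_j(A\Lambda r_j,B\Lambda r_j).
$$

Expanding the second identity gives the autocovariances $c_l=[\tau^l,1]$. Up to $O(|h|^4)$, they are

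$$
c_0=1+2p_2+2p_3,\quad c_1=-p_2-3p_3,\quad c_2=p_2+3p_3,\quad c_3=-2p_3,\quad c_4=p_3,
$$

and $c_l=0$ for $l\ge5$.

**The coefficients of $b$.** Terms of $b_i$ that do not depend on $i$ drop out of $\omega$, because $\langle\mathbf 1,dh\rangle=0$. Apart from such terms,

$$
b_i=\underbrace{(\tau r_i,\Lambda r_i)}_{\rm I}+\underbrace{h_i\bigl[\tau(1+a_i)+\tfrac12,\,1\bigr]}_{\rm II}\ \underbrace{-\tfrac N2(Kr_i,Kr_i)}_{\rm III}+\underbrace{(Kr_i,a_i\Lambda r_i)}_{\rm IV}\ \underbrace{-\tfrac12[a_i,a_i]}_{\rm V}.
$$

The monomial $h_i^4$ contributes an exact form. So (A.1) depends only on the coefficients of $h_i^2$, $p_2h_i^2$ and $p_3h_i$. To find them, use $a_i=K+h_ie-h_i^2eK+O(h_i^3)$ and

$$
K^2=\tau^2-2\tau^3+\tau^4,\qquad K^3=\tau^3-3\tau^4+3\tau^5-\tau^6,\qquad eK=2\tau^4-3\tau^5+\tau^6 .
$$

The coefficient of $h_i$ is $\frac12c_0+c_1+c_2-c_3$ in II, and $2c_1-3c_2+c_3$ in V. The coefficient of $h_i^2$ in V is $-\frac52c_0+2c_1-2c_2+O(|h|^3)$. All contributions are listed below.

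| Term | $h_i^2$ | $p_2h_i^2$ | $p_3h_i$ |
|---|---|---|---|
| I | $(\tau K,K)=-1$ | $(\tau K^2,e)=4$ | $0$ |
| II | $0$ | $0$ | $3$ |
| III | $-\frac N2(K^2,K^2)=-3N$ | $0$ | $0$ |
| IV | $(K^2,K^2-e)=11$ | $(K^3,eK)=-16$ | $0$ |
| V | $-5/2$ | $-9$ | $-17$ |
| Sum | $15/2-3N$ | $-21$ | $-14$ |

We have $\omega=(1-p_2)\langle b,dh\rangle$, $\langle h,dh\rangle=dp_2/2$ and $\langle h^2,dh\rangle=dp_3/3$. Up to a multiple of $dp_5$, the part of $\omega$ of degree five is therefore

$$
\tfrac13\bigl(-21-\tfrac{15}2+3N\bigr)p_2\,dp_3-7p_3\,dp_2=\bigl(N-\tfrac52\bigr)p_2\,dp_3-7\,d(p_2p_3).
$$

This proves (A.1).

**The loop.** For $N\ge3$, the sphere $\{p_2=1\}$ in $\mathbf 1^\perp$ is connected, and $p_3$ is not constant on it. Hence $dp_2\wedge dp_3\not\equiv0$, and some loop has $\oint p_2\,dp_3\ne0$.

Adding excursions that retrace their own path does not change this integral. We use one to join the loop to the origin, and another along a ray to make its mean zero. Slowing down at the junctions makes the loop smooth. Call the result $h_0$.

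For general $(\alpha,W)$, the function $I(\varepsilon)=\oint_{\varepsilon h_0}\omega$ is analytic near zero. Its $\varepsilon^5$ coefficient is rational in $(\alpha,W)$, because the stationary covariances solve linear Lyapunov equations. These equations are nonsingular for all admissible parameters.

Let $\Pi_N$ be the numerator of this coefficient. By (A.1), $\Pi_N(1,J)\ne0$. If $\Pi_N(\alpha,W)\ne0$, the first nonzero Taylor term of $I$ has degree at most five. Reversing the loop if necessary makes that term negative, so $I(\varepsilon)\le-c\varepsilon^5$ for small $\varepsilon>0$. ∎
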